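\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\blin}{\beta_{\mathrm{lin}}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}

\begin{document}

\title{Detection Boundary and Data Transformation for Two-Sample Mean Tests with Background Differences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}\textbf{Abstract}\end{center}
We study the detection of sparse differences between two $p$-dimensional means when every coordinate may carry a small background difference under both hypotheses. The question is how much of the known gain from dependence among the coordinates survives. For isolated signals and a stationary, well-conditioned covariance with summable polynomial decay, we find the minimax detection boundary at every background level and every sparsity. It is the value of an obstacle problem for plurisubharmonic functions. One U-statistic test attains it with unknown and unequal covariances, bounded fourth moments and $\log p=o(n)$. No test improves on it for Gaussian data with known covariances. Without stationarity we obtain upper and lower bounds. In the stationary case with at most $p^{3/8}$ signals, the boundary has a closed form and is reached through an $\ell_1$-penalized version of the precision matrix transformation. In the stationary case we also determine when dependence improves the boundary. For denser signals it can do so although no reduction to one linear combination per coordinate does.

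\section{Introduction}

In a comparison of two groups of gene expression profiles, the number of genes is far larger than the sample sizes, and few genes are expected to differ substantially. The others are seldom exactly equal in mean, because of batch effects, imperfect normalization and weak indirect regulation. It is therefore common to ask whether any difference exceeds a stated threshold (McCarthy and Smyth, 2009).

For $i=1,2$, let $X_{i1},\dots,X_{in_i}$ be two independent random samples from $p$-dimensional distributions $F_i$ with means $\mu_i$ and covariances $\Sigma_i$. Put
\[
n=\frac{n_1n_2}{n_1+n_2},\qquad
\Sigma=(\sigma_{kl})=n\Big(\frac{\Sigma_1}{n_1}+\frac{\Sigma_2}{n_2}\Big),\qquad
\delta=\Big(\frac{n}{2\log p}\Big)^{1/2}(\mu_1-\mu_2).
\]
Fix a background level $b\ge0$, a signal strength $r>0$ and a sparsity $\beta\in(0,1)$. Call $k$ an \emph{isolated signal} if $|\delta_k|\ge b+\sqrt r$ and $|\delta_l|\le b$ for $0<|l-k|\le\log p$. We test
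\begin{equation}\label{hyp}
H_0:\ \max_k|\delta_k|\le b\quad\mbox{versus}\quad
H_1:\ \mbox{there are at least $p^{1-\beta}$ isolated signals.}
\end{equation}
If $p^{1-\beta}$ signals are placed at random on a background bounded by $b$, all but a vanishing fraction are isolated, with probability tending to one.

The case $b=0$ has been studied intensively. The sum-of-squares tests of Bai and Saranadasa (1996) and Chen and Qin (2010) are suited to dense signals. For sparse signals in uncorrelated Gaussian noise, Ingster (1997) and Donoho and Jin (2004) found the detection boundary $r=\varrho(\beta)$, where
\[
\varrho(\beta)=\beta-\tfrac12\quad(\tfrac12<\beta\le\tfrac34),\qquad
\varrho(\beta)=(1-\sqrt{1-\beta})^2\quad(\tfrac34<\beta<1).
\]
Hall and Jin (2010) discovered that dependence makes detection easier: multiplying the data by $\Omega=\Sigma^{-1}=(\omega_{kl})$ raises the strength of a signal at $k$ from $r$ to $\omega_{kk}r$. Cai, Liu and Xia (2014) used this transformation in a two-sample maximum test. Our starting point is Chen, Li and Zhong (2014), who combined it with multi-level thresholding for sub-Gaussian mixing data. With $\underline\omega=\liminf_p\min_k\omega_{kk}$, their test is consistent for $r>\varrho(\beta)/\underline\omega$ if $\Omega$ is known. If $\Omega$ is estimated and $p=n^{1/\theta}$, their result has the higher curve $\varrho_\theta$ of Delaigle, Hall and Jin (2011) in place of $\varrho$.

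This gain has a simple source. The neighbors of a signal have equal means, so their observed differences are pure noise and can be used to cancel noise at the signal. When $b>0$, subtracting a neighbor also imports its unknown background difference. It is then unclear whether dependence still helps, which transformation should be used, and whether a linear transformation is enough.

Earlier work on composite nulls does not answer these questions. Blanchard, Carpentier and Gutzeit (2018), Carpentier et al.\ (2021) and Kania et al.\ (2025) obtain rates for convex, one-sided and tolerance hypotheses in independent noise, whereas the effect of dependence lies in the constant $r$. Dette and G\"osmann (2018) construct a maximum test for relevant changes in dependent data. Kotekal and Gao (2021) obtain minimax rates under correlation for a point null.

We determine the minimax boundary of (\ref{hyp}) for stationary bandable $\Sigma$, and bound it from both sides for general bandable $\Sigma$ (Theorems 1 and 2). The boundary is the value of an extremal problem in several complex variables, one variable for each coordinate near a signal. The test that attains it needs four moments and $\log p=o(n)$, and does not know $\Sigma$, $\beta$ or $r$. For stationary $\Sigma$ the extremal problem then answers the three questions. When $\beta\ge5/8$, the boundary is explicit and a linear transformation suffices, but a row of $\Omega$ is replaced by the solution of an $\ell_1$-penalized problem (Theorem 3). Whether dependence helps at all depends on $\Sigma$ only through its largest correlation (Theorem 4). For denser signals there is a region where dependence helps although the best linear reduction gains nothing.

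Several of our tools come from elsewhere. The pairing of unbiased polynomial estimators with least favorable priors goes back to Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). Polyanskiy and Wu (2019) developed this duality and evaluated it by complex analysis. Separating two convex Gaussian hypotheses through their closest points is classical; see Goldenshluger, Juditsky and Nemirovski (2015). We also use the approximation theorem of Demailly (1992) and the IMS localization device for Schr\"odinger operators (Cycon et al., 1987).

Section 2 defines the boundary and gives the lower bound, and Section 3 constructs the test. Section 4 studies data transformation. Section 5 works out the autoregressive model, and Section 6 is a discussion. Proofs are in the Appendix.

\section{Detection Boundary}

We use the following conditions, in which $C_0$, $\epsilon_0$ and $\alpha$ are fixed positive constants.

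\head{(C1):} $p\to\infty$ and $\log p=o(n)$.

\head{(C2):} Every coordinate of $X_{11}$ and $X_{21}$ has fourth central moment at most $C_0$.

\head{(C3):} The eigenvalues of $\Sigma$ lie in $[\epsilon_0,\epsilon_0^{-1}]$, and $|\sigma_{kl}|\le C_0(1+|k-l|)^{-1-\alpha}$.

\head{(C4):} $\sigma_{kl}=\sigma_{k-l}$ for a fixed sequence $(\sigma_j)_{j\in\mathbb Z}$ with $\sigma_0=1$.

\medskip
Condition (C3) holds when $\Sigma_1$ and $\Sigma_2$ belong to the bandable class of Chen, Li and Zhong (2014). No mixing condition is imposed. The stationarity condition (C4) is used only where stated.

It is convenient to express the boundary as a critical sparsity. Define
\[
v_0(t)=1-(1-t)_+^2,\qquad
v(t)=\begin{cases}\frac12+t^2,&0\le t\le\frac12,\\ v_0(t),&t\ge\frac12.\end{cases}
\]
The classical curve $r=\varrho(\beta)$ is $\beta=v(\sqrt r)$.

Let $\Gamma$ be a positive definite $m\times m$ matrix and $K\subset\R^m$ a nonempty compact convex set. For $z=x+\mathrm iy\in\Cx^m$ put $|z|_\Gamma^2=x^T\Gamma^{-1}x+y^T\Gamma^{-1}y$, and let $d(x)$ be the distance from $x$ to $K$ in this norm. Set
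\[
\Psi(z)=v\{d(x)\}+|y|_\Gamma^2,\qquad \Psi_0(z)=v_0\{d(x)\}+|y|_\Gamma^2 .
\]
A continuous function on $\Cx^m$ is plurisubharmonic (psh) if it is subharmonic on every complex line. We call $u$ \emph{admissible} if it is continuous and psh, $u\le\Psi$ on $\Cx^m$, and $u\le0$ on $K$. The solution of the obstacle problem is
\begin{equation}\label{env}
U_{\Gamma,K}(z)=\sup\{u(z):u\mbox{ is admissible}\}.
\end{equation}

The motivation is as follows. Suppose that we add up $p$ local statistics, each with expectation $g(x)$ at a local mean vector $x$. If $|g|\le1$ on the null set $K$, the null mean of the sum is uncertain by an amount of order $p$. Each term can then be allowed a variance and a range of order $p$. For Gaussian data these limits force the psh function $\log|g|/\log p$ to lie essentially below $\Psi$. Finally, $p^{1-\beta}$ occurrences of a pattern $x$ are visible if $g(x)$ is much larger than $p^\beta$.

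For an integer $\tau\ge0$, let $m=2\tau+1$, index $\R^m$ by $-\tau,\dots,\tau$, and put
\[
K=[-b,b]^m,\qquad A=\{x\in\R^m:\ x_0=b+\sqrt r,\ |x_j|\le b\mbox{ for }j\ne0\}.
\]
Thus $A$ consists of a signal with all its possible backgrounds. Define
\[
B(\Gamma)=\inf_{x\in A}U_{\Gamma,K}(x).
\]
For $\tau<k\le p-\tau$, let $\Sigma_{k,\tau}$ be the submatrix of $\Sigma$ on the window $W_k=\{k-\tau,\dots,k+\tau\}$. Set
\[
\underline\beta=\sup_{\tau}\ \liminf_{p\to\infty}\ \min_kB(\Sigma_{k,\tau}),\qquad
\bar\beta=\sup_{\tau}\ \limsup_{p\to\infty}\ \max_kB(\Sigma_{k,\tau}).
\]
Under (C4), $\Sigma_{k,\tau}$ is a matrix $\Gamma_\tau$ free of $k$ and $p$, and both numbers equal
\begin{equation}\label{bstar}
\beta^*=\sup_\tau B(\Gamma_\tau).
\end{equation}

\head{Theorem 1.} Assume (C3), and let $F_1$ and $F_2$ be Gaussian with given covariances and arbitrary means. Suppose $\bar\beta<\beta<1$. For any sequence of tests of (\ref{hyp}), which may depend on $\Sigma_1,\Sigma_2,b,\beta$ and $r$, the maximal type I error plus the maximal type II error is at least $1-o(1)$ as $p\to\infty$.

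\medskip
The least favorable mean vectors in the proof are not independent across coordinates. They are built jointly on each window, and the windows are then tapered so that they fit into one vector with covariance $\Sigma$.

\section{A U-Statistic Test}

We first describe a test with three tuning constants: a radius $\tau$, a number $\eta\in(0,1/10]$ and a positive integer $q$.

Set aside $\lceil\eta n_i\rceil$ observations from sample $i$ as a pilot sample. From it compute entrywise median-of-means estimators $\tilde\delta$ and $\tilde\Sigma$ (see Lugosi and Mendelson, 2019). Section A.2 gives the details and shows that, with probability $1-O(p^{-1})$,
\begin{equation}\label{pilot}
\max_k|\tilde\delta_k-\delta_k|\le M_0,\qquad
\max_{k,l}|\tilde\sigma_{kl}-\sigma_{kl}|\le M_0(n^{-1}\log p)^{1/2},
\end{equation}
where $M_0$ depends only on $\eta$ and $C_0$. Put $M=b+2M_0$.

Let $\mathcal G$ be a finite $(\eta\epsilon_0/2)$-net, in spectral norm, of the symmetric $m\times m$ matrices with eigenvalues in $[\epsilon_0,2/\epsilon_0]$. Admissible functions are closed under finite maxima and include $\Psi_0$ (Lemma 1). By Lindel\"of's theorem, for each $\Gamma\in\mathcal G$ we can fix admissible functions
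\[
\Psi_0\le u_{\Gamma,1}\le u_{\Gamma,2}\le\cdots,\qquad u_{\Gamma,q}\to U_{\Gamma,K}\ \mbox{ pointwise}.
\]
Lemma 4, applied with $\lambda=(1+2\eta)/(1+3\eta)$, turns $u_{\Gamma,q}$ into a real polynomial $g_\Gamma$ of degree $O(\log p)$ with $g_\Gamma=p^{u_{\Gamma,q}+o(1)}$ on $[-M,M]^m$. Let $\Gamma^{(k)}$ be a member of $\mathcal G$ closest to $(1+4\eta)\tilde\Sigma_{k,\tau}$, and define
\begin{equation}\label{G}
G(\delta)=\sum_{k=\tau+1}^{p-\tau}g_k(\delta_{W_k}),\qquad g_k=g_{\Gamma^{(k)}} .
\end{equation}

We estimate $G(\delta)$ without bias from the remaining data. Divide the rest of each sample into $N=\lfloor(n\log p)^{1/2}\rfloor$ groups of equal size, discarding fewer than $N$ observations. Let $\xi_i$ be the difference of the two $i$th group means, multiplied by $\{n/(2\log p)\}^{1/2}$. Then $\xi_1,\dots,\xi_N$ are IID with mean $\delta$. With $J$ the degree of $G$, put
\begin{equation}\label{ustat}
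\hat G=\sum_{j=0}^J\frac{(N-j)!}{j!\,N!}\sum_{i_1,\dots,i_j\ \mathrm{distinct}}\nabla^jG(0)[\xi_{i_1},\dots,\xi_{i_j}].
\end{equation}
For $G(\delta)=\sum_k\delta_k^2$, this formula gives a version of the statistic of Chen and Qin (2010). The test rejects $H_0$ if
\begin{equation}\label{test}
\hat G>p^{1+\eta}\quad\mbox{or}\quad\max_k|\tilde\delta_k|>b+M_0 .
\end{equation}
To remove the tuning constants, enumerate the triples $(\tau,\eta,q)$ with $1/\eta$ an integer. The \emph{combined test} rejects if one of the first $I_p$ tests does, where $I_p\to\infty$ sufficiently slowly.

\head{Theorem 2.} Assume (C1)--(C3). The combined test depends only on $b$, $p$, the sample sizes and the constants in the conditions. Its type I error tends to zero uniformly over all $(F_1,F_2)$ satisfying (C2), (C3) and $H_0$. For every sequence $\Sigma$, every $r>0$ and every $\beta<\underline\beta$, its type II error tends to zero uniformly over all $(F_1,F_2)$ with that $\Sigma$ which satisfy (C2) and $H_1$.

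\medskip
Under (C1)--(C4), Theorems 1 and 2 show that $\beta=\beta^*$ is the minimax detection boundary of (\ref{hyp}). It is the same for Gaussian data with known covariances as for unknown distributions with four moments. The reason is that the mean and variance of (\ref{ustat}) depend on the data distribution only through its first two moments, so no tail probability has to be approximated.

\section{Data Transformation}

Consider replacing a window $x$ by one linear combination $w^Tx$, normalized by $w^T\Gamma w=1$. The cube $K$ becomes an interval of length $2b\|w\|_1$. When the quantity
\[
t(w)=\sqrt r\,w_0-2b\sum_{j\ne0}|w_j|
\]
is positive, it is the distance from that interval to the image of $A$. Write $V_\ell$ for the function (\ref{env}) with $m=1$, $\Gamma=1$ and $K=[-\ell,0]$. The reduced problem has critical sparsity $V_{2b\|w\|_1}\{t(w)\}$. Under (C4), put
\[
\beta_0=V_{2b}(\sqrt r),\qquad
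\blin=\sup_wV_{2b\|w\|_1}\{t(w)\},\qquad D=\sup_wt(w),
\]
where $w$ ranges over finitely supported sequences with $\sum_{j,l}w_jw_l\sigma_{j-l}=1$ and $t(w)>0$. Thus $\beta_0$ is obtained without transformation and $\blin$ with the best linear reduction. For a single matrix, let $D(\Gamma)=\max\{t(w):w^T\Gamma w=1\}$. Finally, let $\gamma=4\cdot162^{-1/4}$ and define the continuous function
\[
v_1(t)=\gamma\sqrt t-t^2/3\quad(t^2\le1/8),\qquad v_1(t)=v(t)\quad(t^2\ge1/8).
\]

\head{Theorem 3.} (a) For every positive definite $\Gamma$, $v_1\{D(\Gamma)\}\le B(\Gamma)\le v\{D(\Gamma)\}$. If $b=0$, then $B(\Gamma)=v\{D(\Gamma)\}$.

(b) Assume (C3) and (C4). Then $v_1(D)\le\blin\le\beta^*\le v(D)$, and
\[
\blin=\beta^*=v(D)\qquad\mbox{if $D^2\ge1/8$ or $b=0$.}
\]
In particular, for $5/8\le\beta<1$ the boundary is $D^2=\varrho(\beta)$: we have $\beta<\beta^*$ if $D^2>\varrho(\beta)$, and $\beta>\beta^*$ if $D^2<\varrho(\beta)$.

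\medskip
Lemma 4 also applies in one dimension. Hence, when $\blin=\beta^*$, each $g_k$ in (\ref{G}) may be taken to be a polynomial in a single transformed coordinate $w^Tx$. Optimizing over the scale of $w$ shows that
\begin{equation}\label{lasso}
D(\Gamma)^2=-\min_w\Big\{w^T\Gamma w-2\sqrt r\,w_0+4b\sum_{j\ne0}|w_j|\Big\}.
\end{equation}
At $b=0$ the minimizer is proportional to the central column of $\Gamma^{-1}$. For $b>0$, (\ref{lasso}) has the form of the criterion that Liu and Luo (2015) use to estimate a sparse precision matrix. Here the penalty is present even when $\Gamma$ is known, and its level is set by $b/\sqrt r$.

For $b=0$ we can compare directly with Chen, Li and Zhong (2014), without (C4). In that case $D(\Gamma)^2=r(\Gamma^{-1})_{00}$. Lemma 3, applied to one window and to the $k$th column of $\Omega$, gives $(\Sigma_{k,\tau}^{-1})_{00}\ge\omega_{kk}/(1+\eta)$ for large $\tau$. So under (C1)--(C3) the combined test is consistent whenever $r>\varrho(\beta)/\underline\omega$. The passage from $\varrho$ to $\varrho_\theta$ is therefore not a necessary cost of estimating $\Omega$.

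The next theorem covers all sparsities. Let $\rho=\max_{j\ne0}|\sigma_j|$, which is less than one under (C3) and (C4).

\head{Theorem 4.} Assume (C3) and (C4), $b>0$ and $0<r<1$.
\begin{itemize}
\item[(a)] If $\rho(2b+\sqrt r)\le2b$, then $\beta^*=\blin=\beta_0$.
\item[(b)] If $\rho\sqrt r\le2b<\rho(2b+\sqrt r)$, then $\blin=\beta_0$. Moreover, $\beta^*>\beta_0$ if and only if $\beta_0<v(\sqrt r)$. The latter holds, for example, if $r<\min\{4b^2,1/(4\pi-2)\}$.
\item[(c)] If $2b<\rho\sqrt r$, then $\beta^*>\beta_0$.
\item[(d)] If $2b=\sqrt r<1/2$, then $\blin\le3/\log(1/b)$ for every covariance sequence. On the other hand, for every $\varepsilon>0$ there is $\rho_0<1$, depending only on $b$ and $\varepsilon$, such that $\beta^*>\frac12+r-\varepsilon$ whenever $\rho>\rho_0$.
\end{itemize}

Part (a) with $\rho=0$ identifies $\beta_0$ as the boundary for uncorrelated data. Parts (a)--(c) thus say exactly when dependence helps. Part (d) shows that the loss from a linear reduction can be a large power of $p$. For small $b$ and strong correlation, fewer than $\sqrt p$ signals can be detected, while the best linear reduction needs $p^{1-c}$ signals with $c$ close to zero.

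The proof shows where the additional power comes from. The marginal polynomial at a coordinate is multiplied by a weight that depends on the residual of its most correlated neighbor. A mean at the far end of the background interval cannot produce the same residual as a signal. The weight suppresses such means, so in effect it shortens the null interval. A linear combination never shortens it, because $\|w\|_1\ge1$.

\section{An Autoregressive Example}

Let $\sigma_j=\rho^{|j|}$ with $0<\rho<1$. Then
\[
x^T\Gamma_\tau^{-1}x=x_0^2+\frac1{1-\rho^2}\sum_{j=1}^\tau\{(x_j-\rho x_{j-1})^2+(x_{-j}-\rho x_{1-j})^2\}.
\]
Extending $(x_{-1},x_0,x_1)$ by $x_{\pm j}=\rho^{j-1}x_{\pm1}$ preserves the norm and membership in $K$ and $A$. Restricting a vector to a smaller window is a contraction. Lemma 1(b) therefore gives $\beta^*=B(\Gamma_1)$, so three coordinates determine the boundary.

Section A.3 shows that $D(\Gamma)$ is the distance between $A$ and $K$. Computing it from the last display, we find that for $5/8\le\beta<1$ the boundary is
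\begin{equation}\label{ar}
r+\frac{2(\rho\sqrt r-2b)_+^2}{1-\rho^2}=\varrho(\beta).
\end{equation}
At $b=0$ the left side is $r(1+\rho^2)/(1-\rho^2)$, which is the gain of Hall and Jin (2010). The precision matrix corresponds to $w\propto(-\rho,1+\rho^2,-\rho)$, for which
\[
t(w)=\{(1+\rho^2)\sqrt r-4b\rho\}/(1-\rho^4)^{1/2}.
\]

Take $\rho=0.6$, the value in the simulations of Chen, Li and Zhong (2014). The precision matrix gives less separation than no transformation once $b>0.178\sqrt r$, and none once $b\ge0.567\sqrt r$. The gain in (\ref{ar}) persists for $b<0.3\sqrt r$. If $0.5\sqrt r<b<0.75\sqrt r$ and $r<0.094$, then $\beta^*>\blin=\beta_0$. If $b\ge0.75\sqrt r$, dependence gives no gain at any sparsity.

\section{Discussion}

The gain from the precision matrix transformation depends on the neighbors of a signal being nearly null. Background differences of a fraction of the signal size change the best transformation, and somewhat larger ones remove the gain.

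Some form of isolation is needed for any gain. Assume (C3) and (C4), and let the alternative only require $p^{1-\beta}$ coordinates with $|\delta_k|\ge b+\sqrt r$. The proof of Theorem 1 then applies to the pattern $(b+\sqrt r)(\sigma_j)_{|j|\le\tau}$. Lemma 1(b) with the map $\zeta\mapsto(b+\zeta)(\sigma_j)_{|j|\le\tau}$ bounds (\ref{env}) at this pattern by $\beta_0$. Hence detection is impossible for $\beta>\beta_0$.

The results have limits. Without stationarity, $\underline\beta$ and $\bar\beta$ may differ, and we say nothing about points on the boundary. We do not know the smallest constant that can replace $1/8$ in Theorem 3; by Lemma 6(c) it is at least $1/(4\pi-2)>0.094$. The number $\blin$ describes the reduction of a window to one linear combination. It does not bound all tests computed from a transformed vector, since an invertible transformation loses no information. Finally, the combined test is an asymptotic construction, and we have not studied its computation or finite-sample behavior.

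\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\section*{Appendix: Technical Details}

Throughout, $L=\log p$ and $a=\sqrt r$. The letter $C$ denotes constants free of $p$, and $\preceq$ is the positive semidefinite order. We omit the subscript of $|\cdot|_\Gamma$ when it is clear. The standard facts on subharmonic functions that we use are in Ransford (1995).

\subsection*{A.1. Lemmas}

\head{Lemma 1.} (a) The functions $\Psi$ and $\Psi_0$ are psh, and $\Psi_0$ is admissible. For $x\in\R^m$ and $z\in\Cx^m$,
\begin{gather}
v\{d(x)\}=\sup_{y\in\R^m}\Big[\frac{1+\min\{d(y),1\}^2}{2}-|y-x|^2\Big],\label{vsup}\\
2\Psi(z)\le1+\Psi_0(x)+2|z-x|^2.\label{self}
\end{gather}

(b) Let $\Phi:\Cx^{m'}\to\Cx^m$ be affine with real coefficients. Suppose that $\Phi(K')\subset K$ and $|\Phi z-\Phi z'|_\Gamma^2\le c|z-z'|_{\Gamma'}^2$ for some $c\ge1$. Then $U_{\Gamma,K}\circ\Phi\le c\,U_{\Gamma',K'}$. In particular, $V_\ell(t)$ is nondecreasing in $t\ge0$ and nonincreasing in $\ell$.

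\medskip
Proof. (a) Put $t=d(x)$ and $s=\min\{d(y),1\}$, so that $|y-x|\ge(s-t)_+$. The maximum of $(1+s^2)/2-(s-t)_+^2$ over $s\in[0,1]$ is $v(t)$, attained at $s=\min(2t,1)$. If $t=0$ or $t\ge1$, this value is reached by $y=x$. Otherwise it is reached by a point $y$ on the ray from the nearest point of $K$ through $x$. This proves (\ref{vsup}). In the same way,
\[
v_0\{d(x)\}=\max\Big[0,\ \sup_{d(y)\ge1}\{1-|y-x|^2\}\Big].
\]
Hence $v\{d(x)\}+|x|^2$ and $v_0\{d(x)\}+|x|^2$ are convex. Subtracting the pluriharmonic function $\re(z^T\Gamma^{-1}z)$ from these functions of $x=\re z$ gives $\Psi$ and $\Psi_0$, which are therefore psh. Also $\Psi_0=0$ on $K$, and $v(t)-v_0(t)=2(\frac12-t)_+^2\ge0$.

With $t'=\min(t,1)$ we have $s^2-|y-x|^2\le s^2-(s-t')^2\le2t'-t'^2=\Psi_0(x)$. By (\ref{vsup}), for real $x'$,
\[
2v\{d(x')\}\le1+\Psi_0(x)+\sup_y\{|y-x|^2-2|y-x'|^2\}=1+\Psi_0(x)+2|x'-x|^2 .
\]
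This gives (\ref{self}).

(b) The function $v$ is nondecreasing and $v(t)/t^2$ is nonincreasing. Hence $\Psi\circ\Phi\le c\Psi'$, where $\Psi'$ is the obstacle for $(\Gamma',K')$. So if $u$ is admissible for $(\Gamma,K)$, then $c^{-1}u\circ\Phi$ is admissible for $(\Gamma',K')$. For the last claim take $\Phi(z)=sz$ with $0\le s\le1$. \hfill$\square$

\head{Lemma 2.} Fix $m$, $b$ and $\eta,c_1>0$, and let $K=[-b,b]^m$. The following holds for all large $p$, uniformly in $\Gamma\succeq c_1I$ and $x^*\in\R^m$. If $0<\varepsilon<p^{-U_{\Gamma,K}(x^*)-2\eta}$, there are probability measures $\pi_0$ and $\pi_1$ such that
\begin{itemize}
\item[(i)] $\pi_0$ is supported on $K$, and $\pi_1$ is the sum of a mass $\varepsilon$ at $x^*$ and a measure on $K$;
\item[(ii)] the densities $f_i$ of $\int\mathrm N\{x,\Gamma/(2L)\}\,\pi_i(dx)$ satisfy $\int(\sqrt{f_1}-\sqrt{f_0})^2\le Cp^{-1-\eta}$.
\end{itemize}

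Proof. After a real linear change of variables, $\Gamma=I$ and $K$ is a parallelepiped of bounded diameter, or a point. For $z\in\Cx^m$ put $\phi_z(y)=(L/\pi)^{m/2}p^{-(y-z)^T(y-z)}$. Let $\pi_*$ be the uniform distribution on $K$, and let $f=\int\phi_x\,\pi_*(dx)$. If $c$ is the point of $K$ nearest to $y$, the set $c+(K-c)/L$ lies in $K$ and has $\pi_*$-mass at least $L^{-m}$. Therefore
\begin{equation}\label{flow}
f(y)\ge C^{-1}L^{-m}p^{-d(y)^2}\qquad\mbox{if }d(y)\le1 .
\end{equation}

Let $\mathcal S\subset L^1(\R^m)$ consist of the functions $\int\phi_x\,\nu(dx)+\Delta_1+\Delta_2$, where $\nu$ is a signed measure on $K$ with $|\nu|(K)\le1/2$, and
\[
\int|\Delta_1|\le p^{-1-\eta},\qquad\int\Delta_2^2/f\le p^{-1-\eta}.
\]
We claim that $\varepsilon\phi_{x^*}\in\mathcal S$. Suppose not. The set $\mathcal S$ is convex and contains a ball about zero. By the Hahn--Banach theorem there is $h\in L^\infty$ with $\int h\psi\le1=\varepsilon\int h\phi_{x^*}$ for all $\psi\in\mathcal S$. The entire function $g(z)=\int h\phi_z$ then satisfies $g(x^*)=1/\varepsilon$ and $|g|\le2$ on $K$. Moreover $\|h\|_\infty\le p^{1+\eta}$ and $\int h^2f\le p^{1+\eta}$. For real $x$, the Cauchy--Schwarz inequality gives
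\[
\int|h|\phi_x\le p^{1+\eta}\int_{d>1}\phi_x+p^{(1+\eta)/2}\Big(\int_{d\le1}\phi_x^2/f\Big)^{1/2}.
\]
The first integral on the right is at most $CL^mp^{-\{1-d(x)\}_+^2}$, by a chi-square tail bound. The second is over a set of bounded volume, on which the integrand is at most $CL^{2m}p^{2v\{d(x)\}-1}$ by (\ref{flow}) and (\ref{vsup}). Since $|\phi_z|=p^{|\im z|^2}\phi_{\re z}$, we get $|g|\le p^{\Psi+2\eta}$ on $\Cx^m$ for large $p$. Thus $\max(L^{-1}\log|g|-2\eta,0)$ is admissible. Its value at $x^*$ exceeds $U_{\Gamma,K}(x^*)$, a contradiction.

So $\varepsilon\phi_{x^*}=\int\phi_x\,\nu(dx)+\Delta_1+\Delta_2$ with $\nu=\nu_+-\nu_-$ as above. Writing $[x^*]$ for the unit mass at $x^*$, put
\[
\pi_0=\nu_++\{1-\nu_+(K)\}\pi_*,\qquad
\pi_1=\varepsilon[x^*]+\nu_-+\{1-\varepsilon-\nu_-(K)\}\pi_* .
\]
Then $f_0\ge f/2$ and $f_1-f_0=\Delta_1+\Delta_3$, where $\Delta_3=\Delta_2-f\int(\Delta_1+\Delta_2)$ satisfies $\int\Delta_3^2/f\le9p^{-1-\eta}$. Finally,
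\[
(\sqrt{f_1}-\sqrt{f_0})^2\le\min\{|f_1-f_0|,\ (f_1-f_0)^2/f_0\}\le2|\Delta_1|+8\Delta_3^2/f,
\]
and integration gives (ii). \hfill$\square$

\head{Lemma 3.} Assume (C3) and let $\eta>0$. The following holds for all sufficiently large $\tau$, uniformly in $p$. Let $W_{k_1},\dots,W_{k_Q}$ be disjoint windows. Let $T_j$ be the $p\times p$ diagonal matrix whose $k$th entry is $\chi_j(k)=\cos\{\pi(k-k_j)/m\}$ for $k\in W_{k_j}$, and zero otherwise. Then
\[
\sum_{j=1}^QT_j\Sigma T_j\preceq(1+\eta)\Sigma .
\]

Proof. Put $\chi_0=(1-\sum_{j\ge1}\chi_j^2)^{1/2}$, with diagonal matrix $T_0$. Every $\chi_j$, including $\chi_0$, is nonnegative and $(\pi/m)$-Lipschitz. The $(k,l)$ entry of $\Sigma-\sum_{j\ge0}T_j\Sigma T_j$ is $\sigma_{kl}$ times
\[
1-\sum_{j\ge0}\chi_j(k)\chi_j(l)=\frac12\sum_{j\ge0}\{\chi_j(k)-\chi_j(l)\}^2\le\min\{1,15(k-l)^2/m^2\},
\]
since at most three terms are nonzero. Its spectral norm is therefore at most
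\[
C_0\sum_{h\in\mathbb Z}(1+|h|)^{-1-\alpha}\min(1,15h^2/m^2).
\]
This is below $\eta\epsilon_0$ for large $m$. As $T_0\Sigma T_0\succeq0$, the lemma follows. \hfill$\square$

\medskip
Below, a complex Gaussian vector with covariance $S$ means $(\zeta_1+\mathrm i\zeta_2)/\sqrt2$, where $\zeta_1$ and $\zeta_2$ are independent $\mathrm N(0,S)$ vectors.

\head{Lemma 4.} Fix $(\Gamma,K)$, an admissible $u\ge\Psi_0$, $M>0$ and $\lambda\in(0,1)$. Let $\zeta$ be complex Gaussian with covariance $\lambda\Gamma/(2L)$. There are real polynomials $g$, depending on $p$ and of degree $O(L)$, such that uniformly in $x\in[-M,M]^m$,
\[
g(x)=p^{u(x)+o(1)},\qquad \E|g(x+\zeta)|^2\le p^{1+o(1)}g(x).
\]

Proof. We use Proposition 3.1 of Demailly (1992), stated here for a ball $\mathcal B\subset\Cx^m$. Let $u$ be psh on $\mathcal B$, and let $(h_j)$ be an orthonormal basis of the holomorphic functions in $L^2(\mathcal B,e^{-Lu})$. Then there is a constant $C$, free of $L$, such that for $z\in\mathcal B$ and $0<s<\dist(z,\partial\mathcal B)$,
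\begin{equation}\label{dem}
C^{-1}e^{Lu(z)}\le\sum_j|h_j(z)|^2\le Cs^{-2m}\exp\Big\{L\sup_{|z'-z|<s}u(z')\Big\}.
\end{equation}

Change variables so that $\Gamma=I$. The points $x$ then lie in a fixed ball $|x|\le M'$. Fix $\lambda'\in(1,1/\lambda)$. Choose $R\ge\max(3,2M')$ so large that
\begin{equation}\label{Rbig}
2+|z|^2\le\lambda'|z-x|^2\qquad\mbox{for }|z|\ge R/2,\ |x|\le M'.
\end{equation}
Take $\mathcal B=\{|z|<R+1\}$ and $H(z)=\sum_jh_j(z)\overline{h_j(\bar z)}$. This function is holomorphic on $\mathcal B$ and real at real points. We have $\Psi(\bar z)=\Psi(z)$, and $u$ is uniformly continuous on $\mathcal B$. So (\ref{dem}) and the Cauchy--Schwarz inequality give, uniformly for real $|x|\le R$ and complex $|z|\le R$,
\[
H(x)=p^{u(x)+o(1)},\qquad|H(z)|\le p^{\Psi(z)+o(1)}\le p^{3/2+|z|^2}.
\]

Write $H=\sum_jH_j$ with $H_j$ homogeneous of degree $j$, and let $g$ be the sum of the terms with $j\le2R^2L$. Cauchy's estimate on complex lines gives $|H_j(z)|\le p^{3/2+|z|^2}$ for $|z|\le R$. By homogeneity, $|H_j(z)|\le p^{3/2+R^2}(|z|/R)^j$ for all $z$. For large $p$ this has two consequences. First, for $|z|\le R/2$,
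\[
|H(z)-g(z)|\le2p^{3/2-(2\log2-1)R^2}\le p^{-1}.
\]
As $u\ge0$, this proves the first claim. Second, $R^2+2R^2\log(|z|/R)\le|z|^2$ for $|z|\ge R$, so $|g(z)|\le p^{2+|z|^2}$ on all of $\Cx^m$.

For $|z|\le R/2$, (\ref{self}) and $u\ge\Psi_0$ give $|g(z)|^2\le p^{1+u(x)+2|z-x|^2+o(1)}$. For $|z|>R/2$, (\ref{Rbig}) gives $|g(z)|^2\le p^{2\lambda'|z-x|^2}$. Since $\E p^{2\lambda'|\zeta|^2}=(1-\lambda\lambda')^{-m}$, the second claim follows. \hfill$\square$

\head{Lemma 5.} Assume (C3). Let $\xi_1,\dots,\xi_N$ be IID with mean $\delta$ and covariance $S$. Let $G(\delta)=\sum_kg_k(\delta_{W_k})$, where the $g_k$ are real polynomials of degree at most $J<N$, and suppose $S/(N-J)\preceq c\Sigma$. Then (\ref{ustat}) satisfies $\E\hat G=G(\delta)$ and
\[
\Var(\hat G)\le C\sum_k\E|g_k(\delta_{W_k}+\zeta_k)|^2 .
\]
Here $\zeta_k$ is any complex Gaussian vector with covariance $S_k\succeq c\Sigma_{k,\tau}$, and $C$ depends only on $\tau$ and the constants in (C3).

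\medskip
Proof. The statistic $\hat G$ is the polar form of $G$. That is, it is the unique symmetric function of $\xi_1,\dots,\xi_N$ which is affine in each argument and equals $G(x)$ when all arguments equal $x$. So (\ref{ustat}) is unchanged if $\nabla^jG(0)$ and $\xi_i$ are replaced by $\nabla^jG(\delta)$ and $\xi_i-\delta$. In that form, the terms with $j\ge1$ are centered, and terms with different index sets are uncorrelated, as in Hoeffding (1948). Hence $\E\hat G=G(\delta)$ and, with all derivatives taken at $\delta$,
\[
\Var(\hat G)=\sum_{j=1}^J\frac{(N-j)!}{j!\,N!}\langle\nabla^jG,S^{\otimes j}\nabla^jG\rangle
\le\sum_{j\ge1}\frac1{j!}\langle\nabla^jG,(c\Sigma)^{\otimes j}\nabla^jG\rangle .
\]
Define
\[
s_k^2=\sum_{j\ge1}\frac1{j!}\langle\nabla^jg_k,(c\Sigma_{k,\tau})^{\otimes j}\nabla^jg_k\rangle,\qquad
\kappa_{kl}=\big\|\Sigma_{k,\tau}^{-1/2}\Sigma_{W_k,W_l}\Sigma_{l,\tau}^{-1/2}\big\|\le1 .
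\]
Expand $G=\sum_kg_k$, and use $\kappa_{kl}^j\le\kappa_{kl}$ and the Cauchy--Schwarz inequality. This gives $\Var(\hat G)\le\sum_{k,l}\kappa_{kl}s_ks_l$. By (C3), $\max_k\sum_l\kappa_{kl}\le C$, so $\Var(\hat G)\le C\sum_ks_k^2$. Monomials are orthogonal under the standard complex Gaussian law, which yields
\[
\E|g_k(\delta_{W_k}+\zeta_k)|^2=\sum_{j\ge0}\frac1{j!}\langle\nabla^jg_k,S_k^{\otimes j}\nabla^jg_k\rangle\ge s_k^2 .
\]
The lemma follows. \hfill$\square$

\medskip
For $0\le\ell\le\ell'$, let $V_{\ell,\ell'}$ be the supremum of the continuous subharmonic functions on $\Cx$ that lie below the obstacle $\Psi$ of the interval $[-\ell',0]$ and are nonpositive on $[-\ell,0]$. We call such functions \emph{competitors}. Note that $V_{\ell,\ell}=V_\ell$ and $V_{\ell,\ell'}\ge V_{\ell'}$.

\head{Lemma 6.} Let $t>0$.
\begin{itemize}
\item[(a)] $V_\ell(t)\ge v_1(t)$ for every $\ell$.
\item[(b)] If $t<1/2$, $0<\varepsilon<1$, $\ell'\le1$ and $\ell\le e^{-1/(2\varepsilon)}$, then $V_{\ell,\ell'}(t)\ge(1-\varepsilon)v(t)+\varepsilon\log t$. Also $V_0(t)=v(t)$ for all $t>0$.
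\item[(c)] $V_\ell(t)<v(t)$ if $t<\ell$ and $t^2<1/(4\pi-2)$. Also $V_{2b}(2b)\le3/\log(1/b)$ for $0<b<1/4$.
\item[(d)] If $\ell>0$, then $V_{\ell,\ell'}$ is itself a competitor. If $0<\ell<\ell'$ and $V_{\ell'}(t)<v(t)$, then $V_{\ell,\ell'}(t)>V_{\ell'}(t)$.
\end{itemize}

Proof. Write $z=x+\mathrm iy$. For $t\ge1/2$ we have $\Psi_0(t)=\Psi(t)$, so $V_\ell(t)=v(t)$. For $t<1/2$ we use a gluing step. Let $u:\Cx\to[-\infty,\infty)$ be continuous and subharmonic, with $u\le0$ on $[-\ell,0]$ and $u(z)\le\frac12+\dist(z,[-\ell',0])^2$. For $s>0$, consider the function equal to $\max(u-s,\Psi_0)$ where $d(x)<1/2$ and to $\Psi_0$ elsewhere. It coincides with $\Psi_0$ near the lines $d(x)=1/2$, so it is a competitor. Hence $V_{\ell,\ell'}(t)\ge u(t)$.

(a) Let $u_0(z)=\gamma\re\sqrt z-\frac13\re z^2$, with the principal square root. It is subharmonic on $\Cx$ and nonpositive on $(-\infty,0]$. We claim that $u_0(z)\le\frac12+x_+^2+y^2$. The inequality of arithmetic and geometric means gives
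\begin{equation}\label{amgm}
\gamma(3c/4)^{1/4}\sqrt s\le\tfrac16+\tfrac16+\tfrac16+cs^2\qquad(c,s\ge0).
\end{equation}
If $x\ge0$, write $s=|z|$ and $x=\kappa s$. Then $\re\sqrt z=\{s(1+\kappa)/2\}^{1/2}$ and $s^2+\frac13\re z^2=cs^2$, where $c=\frac23(1+\kappa^2)$. Since $3c/4\ge\{(1+\kappa)/2\}^2$, the claim follows from (\ref{amgm}). If $x<0$, then $u_0(z)\le\gamma(|y|/2)^{1/2}+y^2/3$, and (\ref{amgm}) with $c=2/3$ applies. Gluing now proves (a) for $t^2\le1/8$.

For $t=8^{-1/2}+h$ with $h>0$, use $u_0(z-h)+2hx-h^2$. This function obeys the same two bounds as $u_0$, and its value at $t$ is $\frac12+t^2$.

(b) Apply the gluing step to $u(z)=(1-\varepsilon)(\frac12+2tx-t^2)+\varepsilon\log|z|$. The required bounds hold because $2tx-t^2\le x_+^2$, $\log(1+s)\le\frac12+s^2$ and $\frac12+\varepsilon\log\ell\le0$. For the second claim take $\ell=\ell'=0$ and let $\varepsilon\to0$.

(c) Let $t\le R\le\ell$. On the disc $|z|<R$ slit along $[-R,0]$, the bounded harmonic function $(4/\pi)\re\arctan\sqrt{z/R}$ has boundary values $1$ on the circle and $0$ on the slit. As $\Psi(z)\le\frac12+|z|^2$, the maximum principle gives
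\[
V_\ell(t)\le(\tfrac12+R^2)(4/\pi)\arctan\sqrt{t/R}.
\]
At $R=t$ the right side equals $v(t)$, and its derivative in $R$ is $2t-(\frac12+t^2)/(\pi t)<0$. This proves the first claim.

For the second, translate the interval to $[-b,b]$. Its Green function with pole at infinity is $\log|z/b+(z^2/b^2-1)^{1/2}|$. On $|z|=1$ this is at least $\log(1/b)$, while $\Psi\le3/2$. The maximum principle at $z=3b$ gives $V_{2b}(2b)\le\frac32\log(3+\sqrt8)/\log(1/b)\le3/\log(1/b)$.

(d) Compare with a multiple of the Green function of $[-\ell,0]$. This gives a function $e(s)$, tending to zero with $s$, such that every competitor is at most $e(s)$ within distance $s\le1$ of $[-\ell,0]$. The function $v$ is 1-Lipschitz. So if $u$ is a competitor and $|h|\le1$, then
\[
u(z+h)-2y\im h-e(|h|)-2|h|
\]
is a competitor too. It follows that $V_{\ell,\ell'}$ is upper semicontinuous. Being a supremum of continuous subharmonic functions, it is then continuous and subharmonic, and hence a competitor. Poisson modification on small discs shows that it is harmonic on $\{V_{\ell,\ell'}<\Psi\}\setminus[-\ell,0]$. The same statements hold for $V_{\ell'}$ with the interval $I=[-\ell',0]$.

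The open set $\{V_{\ell'}<\Psi\}$ contains $I$ and $t$. Let $O$ be its component containing $t$. If $O$ were disjoint from $I$, then $(\Psi-V_{\ell'})1_O$ would be a nonconstant subharmonic function on $\Cx$ with values in $[0,1/2]$, which is impossible. So $I\subset O$, and $O\setminus I$ is connected.

Suppose that the nonnegative function $V_{\ell,\ell'}-V_{\ell'}$ vanishes at $t$. It is harmonic near each of its zeros in $O\setminus I$, so by the minimum principle it vanishes on $O\setminus I$, and hence on $O$. Thus $V_{\ell,\ell'}(-\ell')=0$. Near $-\ell'$ the function $V_{\ell,\ell'}$ is then harmonic and nonnegative, so it vanishes there identically. This contradicts $V_{\ell,\ell'}\ge\Psi_0\ge y^2$. \hfill$\square$

\subsection*{A.2. Proofs of Theorems 1 and 2}

\head{Proof of Theorem 1.} We first reduce the problem to one observation $Y\sim\mathrm N\{\delta,\Sigma/(2L)\}$. Let $X^0$ collect two centered Gaussian samples with the given covariances, and put $Y^0=\{n/(2L)\}^{1/2}(\bar X_1^0-\bar X_2^0)$. Write $X^0=PY^0+Z$, with $P$ linear and $Z$ independent of $Y^0$. If $Y$ is independent of $Z$, then $PY+Z$ consists of two Gaussian samples with the given covariances and scaled mean difference $\delta$. So it suffices to prove the bound for randomized tests based on $Y$.

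Choose $\eta>0$ with $\beta>\bar\beta+6\eta$, and take $\tau$ from Lemma 3. Let $k_j=j(\lceil L\rceil+m)$ for $1\le j\le Q$, where $Q=\lfloor p/(\lceil L\rceil+m)\rfloor-1$. Put
\[
\Lambda_j=\Sigma_{k_j,\tau}/(1+\eta),\qquad\varepsilon=2p^{1-\beta}/Q=p^{-\beta+o(1)} .
\]
By Lemma 1(b) and $B\le1$, we have $B(\Lambda_j)\le\bar\beta+2\eta$ for large $p$. Pick $x_j^*\in A$ with $U_{\Lambda_j,K}(x_j^*)\le\bar\beta+3\eta$. Lemma 2 applies to $(\Lambda_j,x_j^*,\varepsilon)$ and gives priors $\pi_{0j}$ and $\pi_{1j}$.

Under model $i\in\{0,1\}$, draw $\vartheta_j\sim\pi_{ij}$ and then $Y_j\sim\mathrm N\{\vartheta_j,\Lambda_j/(2L)\}$, independently over $j$. Squared Hellinger distance is subadditive over products. Hence the two laws of $(Y_1,\dots,Y_Q)$ are within $O(p^{-\eta/2})$ in total variation.

Regard $Y_j$ and $\vartheta_j$ as vectors in $\R^p$ supported on $W_{k_j}$, and set
\[
Y=\sum_jT_jY_j+Z',\qquad
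Z'\sim\mathrm N\Big[0,\ \frac1{2L}\Big\{\Sigma-\frac1{1+\eta}\sum_jT_j\Sigma T_j\Big\}\Big],
\]
with $Z'$ independent of the rest. Its covariance is nonnegative definite by Lemma 3. Given the $\vartheta_j$, we have $Y\sim\mathrm N\{\delta,\Sigma/(2L)\}$ with $\delta=\sum_jT_j\vartheta_j$. The two laws of $Y$ are still within $O(p^{-\eta/2})$ in total variation.

The entries of $T_j$ lie in $[0,1]$, and the central entry is one. So under model 0, $\delta$ satisfies $H_0$. Under model 1, every $j$ with $\vartheta_j=x_j^*$ gives an isolated signal. The number of such $j$ is binomial with mean $2p^{1-\beta}$, so $H_1$ holds with probability tending to one. The theorem follows. \hfill$\square$

\head{Proof of Theorem 2.} Fix $(\tau,\eta,q)$. To construct the pilot estimators, divide each pilot sample into $\lceil24L\rceil$ groups of equal size. In each group, average the coordinates, and also the products $(X^{(k)}-X'^{(k)})(X^{(l)}-X'^{(l)})/2$ over disjoint pairs $X,X'$ of observations. By (C2), each average has standard deviation at most $C\{L/(\eta n)\}^{1/2}$. By the inequalities of Chebyshev and Hoeffding, the median over groups is within two standard deviations of its target with probability at least $1-p^{-3}$. Substituting these medians in the definitions of $\delta$ and $\Sigma$ and using a union bound gives (\ref{pilot}).

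We now condition on a pilot sample satisfying (\ref{pilot}). The second rule in (\ref{test}) does not reject under $H_0$, and it rejects if $\|\delta\|_\infty>M$. We may therefore assume $\|\delta\|_\infty\le M$. For large $p$,
\begin{equation}\label{sand}
(1+3\eta)\Sigma_{k,\tau}\preceq\Gamma^{(k)}\preceq(1+5\eta)\Sigma_{k,\tau}\qquad\mbox{for all }k .
\end{equation}
Let $J=O(L)$ bound the degrees of all $g_\Gamma$. By (C1), $J=o(N)$, and the groups defining the $\xi_i$ have sizes $\{1-\eta+o(1)\}n_i/N$. Thus the covariance $S$ of $\xi_1$ satisfies $S/(N-J)\preceq(1+2\eta)\Sigma/(2L)$ for large $p$. By (\ref{sand}), Lemma 5 applies with $S_k=\lambda\Gamma^{(k)}/(2L)$. Together with Lemma 4 it gives
\begin{equation}\label{mv}
\E\hat G=G(\delta),\qquad\Var(\hat G)\le p^{1+o(1)}G(\delta),
\end{equation}
and every term of $G(\delta)$ is positive. These bounds are uniform because $\mathcal G$ is finite.

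Under $H_0$, each $\delta_{W_k}$ lies in $K$, so $G(\delta)\le p^{1+o(1)}$. By (\ref{mv}) and Chebyshev's inequality, the type I error is at most $p^{-2\eta+o(1)}+O(p^{-1})$. This holds for each fixed triple. We can therefore choose $I_p\to\infty$ so slowly that the first $I_p$ maximal type I errors have sum $o(1)$.

Now let $\beta<\underline\beta$. Choose $\tau$ and $\eta$ such that $\min_kB(\Sigma_{k,\tau})>\beta+9\eta$ for large $p$. By (\ref{sand}) and Lemma 1(b), $B(\Gamma^{(k)})\ge B(\Sigma_{k,\tau})/(1+5\eta)>\beta+4\eta$. Consider the compact set
\[
A_M=\{x:\ b+a\le|x_0|\le M,\ |x_j|\le b\mbox{ for }j\ne0\}.
\]
Each $x\in A_M$ has a multiple $sx\in A$ with $|s|\le1$. So $U_{\Gamma,K}\ge B(\Gamma)$ on $A_M$, by Lemma 1(b). The open sets $\{u_{\Gamma,q}>B(\Gamma)-\eta\}$ increase with $q$ and cover $A_M$. Hence there is one $q$ such that $u_{\Gamma,q}>B(\Gamma)-\eta$ on $A_M$ for all $\Gamma\in\mathcal G$. For this triple, $H_1$ implies
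\[
G(\delta)\ge(p^{1-\beta}-2\tau)\,p^{\beta+3\eta-o(1)}\ge p^{1+2\eta}
\]
for large $p$. By (\ref{mv}), $\mathrm P(\hat G\le p^{1+\eta})\le p^{1+o(1)}/G(\delta)\to0$. This triple is eventually among the first $I_p$, which completes the proof. \hfill$\square$

\subsection*{A.3. Proof of Theorem 3}

(a) The sets $A$ and $K$ are compact, convex and disjoint. By the separation theorem,
\begin{equation}\label{dual}
\min_{x\in A}d(x)=\max_{w^T\Gamma w=1}\Big(\min_{x\in A}w^Tx-\max_{c\in K}w^Tc\Big)=D(\Gamma),
\end{equation}
since the bracket equals $t(w)$ for $w_0\ge0$, and both are negative for $w_0<0$. As $U_{\Gamma,K}\le\Psi$, we get $B(\Gamma)\le v\{D(\Gamma)\}$.

Let $w^T\Gamma w=1$ and $t(w)>0$. The map $\Phi(z)=w^Tz-b\|w\|_1$ is a contraction. It takes $K$ onto $[-2b\|w\|_1,0]$ and is at least $t(w)$ on $A$. By Lemma 1(b),
\begin{equation}\label{proj}
B(\Gamma)\ge V_{2b\|w\|_1}\{t(w)\}.
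\end{equation}
Take $w$ with $t(w)=D(\Gamma)$, and apply Lemma 6(a), or Lemma 6(b) when $b=0$.

(b) We have $D(\Gamma_\tau)\uparrow D$, and $D$ is finite by (C3). Inequality (\ref{proj}) gives $\blin\le\beta^*$. The other bounds follow from the argument for (a) and the continuity of $v$ and $v_1$. For the last claim, note that $\varrho(\beta)\ge1/8$ when $\beta\ge5/8$, that $v\{\varrho(\beta)^{1/2}\}=\beta$, and that $v$ is strictly increasing on $[0,1]$. \hfill$\square$

\subsection*{A.4. Proof of Theorem 4}

Let $\sigma=(\sigma_j)_{|j|\le\tau}$ be the central column of $\Gamma_\tau$, so that $|\sigma|_{\Gamma_\tau}=1$. Suppose first that $\rho a\le2b$. Then $a\sigma$ is the difference of a point of $A$ and a point of $K$. By (\ref{dual}), $D\le a$, and the central unit vector $w$ gives equality. Every normalized $w$ has $\|w\|_1\ge1$, because $|\sigma_j|\le1$. The monotonicity in Lemma 1(b) and Theorem 3 now give
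\begin{equation}\label{nolin}
\blin=\beta_0\quad\mbox{and}\quad\beta^*\le v(a)\qquad\mbox{if }\rho a\le2b .
\end{equation}

(a) Define $\Phi:\Cx\to\Cx^m$ by $\Phi_0(\zeta)=b+\zeta$ and $\Phi_j(\zeta)=(\zeta+b-a/2)\sigma_j$ for $j\ne0$. This is an isometry. For $\zeta\in[-2b,a]$ and $j\ne0$ we have $|\Phi_j(\zeta)|\le\rho(b+a/2)\le b$. So $\Phi$ maps $[-2b,0]$ into $K$, and $\Phi(a)\in A$. Lemma 1(b) gives $B(\Gamma_\tau)\le V_{2b}(a)=\beta_0$ for every $\tau$. With (\ref{nolin}) and $\blin\le\beta^*$, this proves (a).

For the remaining parts, choose $j\ne0$ with $|\sigma_j|=\rho$, and let $\tau=|j|$. For $x\in A$ define the centered residual
\[
\psi(z)=\{(z_j-x_j)-\sigma_j(z_0-x_0)\}/(1-\rho^2)^{1/2}.
\]
The coefficient vectors of $z_0$ and $\psi$ are orthonormal for the inner product given by $\Gamma_\tau$. Hence, for real $y$ and $y'$,
\begin{equation}\label{bessel}
(y_0-y_0')^2+\{\psi(y)-\psi(y')\}^2\le|y-y'|^2_{\Gamma_\tau}.
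\end{equation}
Also $\psi(x)=0$, and
\begin{equation}\label{resid}
|\psi(c)|\ge\{\rho(b+a-c_0)-2b\}/(1-\rho^2)^{1/2}\qquad(c\in K).
\end{equation}
Let $u_1$ be a continuous subharmonic function on $\Cx$ below the obstacle of $[-2b,0]$, and put
\begin{equation}\label{lift}
u(z)=u_1(z_0-b)-\re\{\psi(z)^2\}.
\end{equation}
This function is psh and $u(x)=u_1(a)$. Since $-\re(\psi^2)\le(\im\psi)^2$, (\ref{bessel}) shows that $u\le\Psi$.

Now take $\ell\in(0,2b)$ with $\rho(a+\ell)>2b$, and set
\[
s=\min\big[1,\ 2\{\rho(a+\ell)-2b\}^2/(1-\rho^2)\big],\qquad u_1=(1-s)V_{2b}+sV_{\ell,2b}.
\]
By Lemma 6(d), this $u_1$ may be used in (\ref{lift}). Let $c\in K$. If $c_0\ge b-\ell$, then $u_1(c_0-b)\le0$. Otherwise $u_1(c_0-b)\le s/2\le\psi(c)^2$, by (\ref{resid}). So $u$ is admissible. As $x\in A$ was arbitrary,
\begin{equation}\label{gain}
\beta^*\ge(1-s)\beta_0+sV_{\ell,2b}(a).
\end{equation}

(b) By (\ref{nolin}), $\blin=\beta_0$, and $\beta^*=\beta_0$ if $\beta_0=v(a)$. Suppose $\beta_0<v(a)$. Since $\rho(a+2b)>2b$, an $\ell$ as above exists. Then (\ref{gain}) and Lemma 6(d) give $\beta^*>\beta_0$. The sufficient condition is Lemma 6(c).

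(c) Put $\kappa=(\rho a-2b)^2/(1-\rho^2)>0$, and take $u_1=V_{2b}$ in (\ref{lift}). By (\ref{resid}), $u\le-\kappa$ on $K$. By (\ref{bessel}) and (\ref{resid}), $d(x)^2\ge r+\kappa$. The obstacle $\Psi$ is psh and equals $1/2$ on $K$. So $(1-s)u+s\Psi$ is admissible for $s=2\kappa/(1+2\kappa)$, and
\[
\beta^*\ge(1-s)\beta_0+s\,v(\sqrt{r+\kappa}).
\]
Since $r<1$, we have $v(\sqrt{r+\kappa})>v(a)\ge\beta_0$, which proves (c).

(d) Here $\rho a\le2b$, so (\ref{nolin}) and Lemma 6(c) give $\blin=V_{2b}(2b)\le3/\log(1/b)$. By Lemma 6(b), there is $\ell\in(0,2b)$ with $V_{\ell,2b}(a)>\frac12+r-\varepsilon$. As $\rho\to1$, we have $\rho(a+\ell)-2b\to\ell>0$. Hence (\ref{gain}) holds with $s=1$ for all $\rho$ close enough to one. \hfill$\square$

\section*{Reference}
\begingroup
\setlength{\parindent}{-0.2in}\setlength{\leftskip}{0.2in}\setlength{\parskip}{3pt}
\noindent\hspace*{-0.2in}\textsc{Bai, Z. and Saranadasa, H.} (1996). Effect of high dimension: by an example of a two sample problem. \textit{Statistica Sinica}, \textbf{6}, 311--329.

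\textsc{Blanchard, G., Carpentier, A. and Gutzeit, M.} (2018). Minimax Euclidean separation rates for testing convex hypotheses in $\R^d$. \textit{Electronic Journal of Statistics}, \textbf{12}, 3713--3735.

\textsc{Cai, T., Liu, W. and Xia, Y.} (2014). Two-sample test of high dimensional means under dependence. \textit{Journal of the Royal Statistical Society: Series B}, \textbf{76}, 349--372.

\textsc{Cai, T. and Low, M.} (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \textit{The Annals of Statistics}, \textbf{39}, 1012--1041.

\textsc{Carpentier, A., Delattre, S., Roquain, E. and Verzelen, N.} (2021). Estimating minimum effect with outlier selection. \textit{The Annals of Statistics}, \textbf{49}, 272--294.

\textsc{Chen, S. X., Li, J. and Zhong, P.-S.} (2014). Two-sample tests for high dimensional means with thresholding and data transformation. arXiv:1410.2848.

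\textsc{Chen, S. X. and Qin, Y.} (2010). A two-sample test for high-dimensional data with applications to gene-set testing. \textit{The Annals of Statistics}, \textbf{38}, 808--835.

\textsc{Cycon, H., Froese, R., Kirsch, W. and Simon, B.} (1987). \textit{Schr\"odinger Operators}. Springer, Berlin.

\textsc{Delaigle, A., Hall, P. and Jin, J.} (2011). Robustness and accuracy of methods for high dimensional data analysis based on Student's $t$-statistic. \textit{Journal of the Royal Statistical Society: Series B}, \textbf{73}, 283--301.

\textsc{Demailly, J.-P.} (1992). Regularization of closed positive currents and intersection theory. \textit{Journal of Algebraic Geometry}, \textbf{1}, 361--409.

\textsc{Dette, H. and G\"osmann, J.} (2018). Relevant change points in high dimensional time series. \textit{Electronic Journal of Statistics}, \textbf{12}, 2578--2636.

\textsc{Donoho, D. and Jin, J.} (2004). Higher criticism for detecting sparse heterogeneous mixtures. \textit{The Annals of Statistics}, \textbf{32}, 962--994.

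\textsc{Goldenshluger, A., Juditsky, A. and Nemirovski, A.} (2015). Hypothesis testing by convex optimization. \textit{Electronic Journal of Statistics}, \textbf{9}, 1645--1712.

\textsc{Hall, P. and Jin, J.} (2010). Innovated higher criticism for detecting sparse signals in correlated noise. \textit{The Annals of Statistics}, \textbf{38}, 1686--1732.

\textsc{Hoeffding, W.} (1948). A class of statistics with asymptotically normal distribution. \textit{The Annals of Mathematical Statistics}, \textbf{19}, 293--325.

\textsc{Ingster, Y. I.} (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. \textit{Mathematical Methods of Statistics}, \textbf{6}, 47--69.

\textsc{Kania, L., Manole, T., Wasserman, L. and Balakrishnan, S.} (2025). Testing imprecise hypotheses. arXiv:2510.20717.

\textsc{Kotekal, S. and Gao, C.} (2021). Minimax rates for sparse signal detection under correlation. arXiv:2110.12966.

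\textsc{Lepski, O., Nemirovski, A. and Spokoiny, V.} (1999). On estimation of the $L_r$ norm of a regression function. \textit{Probability Theory and Related Fields}, \textbf{113}, 221--253.

\textsc{Liu, W. and Luo, X.} (2015). Fast and adaptive sparse precision matrix estimation in high dimensions. \textit{Journal of Multivariate Analysis}, \textbf{135}, 153--162.

\textsc{Lugosi, G. and Mendelson, S.} (2019). Mean estimation and regression under heavy-tailed distributions: a survey. \textit{Foundations of Computational Mathematics}, \textbf{19}, 1145--1190.

\textsc{McCarthy, D. and Smyth, G.} (2009). Testing significance relative to a fold-change threshold is a TREAT. \textit{Bioinformatics}, \textbf{25}, 765--771.

\textsc{Polyanskiy, Y. and Wu, Y.} (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

\textsc{Ransford, T.} (1995). \textit{Potential Theory in the Complex Plane}. Cambridge University Press, Cambridge.

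\endgroup

\end{document}
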